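\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\def\ep{\hbox{ }\hfill$\Box$}

\begin{document}

\title{Deforming Globally Uniquely Solvable\\ Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai, Huang and Wang showed that $P$ tensors do not characterize global uniqueness and solvability (the GUS-property) of tensor complementarity problems, and introduced strong $P$ tensors as a sufficient class. We ask whether strong $P$ tensors characterize the GUS-property up to deformation. We consider tensors whose GUS-property survives small perturbations, as it always does for matrices, and allow the order to be raised. In dimension $n$, these tensors are shown to have the weak homotopy type of the group of face-preserving diffeomorphisms of the $(n-1)$-simplex. With known theorems of differential topology, this shows that the answer is positive exactly when $n\le 4$. For $n\ge5$, the five-dimensional principal sub-tensors give complete and independent invariants. Every deformation class contains $P$ tensors, but only one contains strong $P$ tensors.
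\vspace{3mm}

\noindent{\bf Key words:} Tensor complementarity problem; Global uniqueness and solvability; Strong $P$ tensor; Homotopy; Diffeomorphism group
\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications:} 90C33; 15A69; 57R50; 57S05
\end{abstract}

\section{Introduction}

The matrices whose linear complementarity problems have the property of global uniqueness and solvability (GUS-property) are the $P$-matrices \cite{stw}. Song and Qi \cite{sq} asked whether $P$ tensors play the same role for tensor complementarity problems. Bai, Huang and Wang \cite{bhw} disproved both implications, and proved that the smaller class of strong $P$ tensors does have the GUS-property. Later sufficient conditions cover tensors that give $P$-functions on the nonnegative orthant \cite{gowda,llv}, certain strong $M$-tensors \cite{glqx}, and tensors built from $P$-matrices \cite{gowda}.

The $P$-matrices form an open set, and each of them is joined to the identity by a segment of $P$-matrices. So a linear problem with the GUS-property can be deformed to a trivial one without meeting the boundary of the GUS class. For even order, the $P$ tensors and the strong $P$ tensors are also star-shaped about the identity tensor. {\it Does the matrix theorem then survive up to deformation}? That is, {\it can every tensor in the interior of the GUS class be moved, within that interior, to a strong $P$ tensor}?

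We answer this question when the order may be raised by multiplying $\A x^{m-1}$ by $x_1+\cdots+x_n$. Our main result identifies the homotopy groups of the interior of the GUS class, in the limit of large order, with those of the diffeomorphism group of a simplex. For $n\le4$ the answer is then positive, by theorems of Smale \cite{smale} and Hatcher \cite{hatcher}. For $n\ge5$ the deformation classes correspond to $\binom n5$-tuples of isotopy classes of diffeomorphisms of the $4$-disc. Kang, Park and Taniguchi \cite{kpt} have recently found a nontrivial isotopy class, so the answer is negative. We thus obtain $P$ tensors with the GUS-property that cannot be deformed into the sufficient classes of \cite{bhw,llv}.

To our knowledge, the topology of the set of GUS tensors has not been studied before. Homotopy groups of sets of tensors of given rank are computed in \cite{clqy}. Kvalheim \cite{kv} applies differential topology in a similar spirit to spaces of asymptotically stable vector fields. Our proof uses the normal map of Megiddo and Kojima \cite{mk} and a barrier of the kind familiar from interior-point methods.

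Sect.~2 fixes the notation and states the question precisely. Sect.~3 determines the homotopy type. Sect.~4 locates the strong $P$ tensors, answers the question, and shows why one has to work in the interior. Sect.~5 contains concluding remarks.

\section{Preliminaries}

Let $T_{m,n}$ be the space of real tensors of order $m\ge2$ and dimension $n$. For $\A\in T_{m,n}$ and $q\in\R^n$, TCP$(q,\A)$ asks for $x$ with
$$
x\ge0,\qquad \A x^{m-1}+q\ge0,\qquad x^T(\A x^{m-1}+q)=0,
$$
where $(\A x^{m-1})_i=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. We write $[n]=\{1,\dots,n\}$, $\one=(1,\dots,1)^T$ and $\sigma(x)=\one^Tx$. The Euclidean norm is $|x|$ and the positive part is $x^+$. Put
$$
C=\R^n_+\setminus\{0\},\qquad \Delta=\Delta^{n-1}=\{x\in C:\sigma(x)=1\},\qquad U=\{y\in\R^n:y^+\neq0\}.
$$
The open set $U$ is star-shaped about $\one$. We often use that a proper local homeomorphism from a connected manifold to a simply connected one is a covering, and hence a homeomorphism.

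\begin{Definition}
A tensor $\A\in T_{m,n}$
\begin{itemize}
\item[(i)] is a {\bf $P$ tensor} \cite{sq} if $\max_i x_i(\A x^{m-1})_i>0$ for all $x\neq0$;
\item[(ii)] is a {\bf strong $P$ tensor} \cite{bhw} if $\A x^{m-1}$ is a $P$-function, that is, $\max_i(x_i-y_i)(\A x^{m-1}-\A y^{m-1})_i>0$ for all $x\ne y$;
\item[(iii)] has the {\bf GUS-property} if TCP$(q,\A)$ has exactly one solution for each $q$;
\item[(iv)] is a {\bf robust GUS tensor} if all tensors in a neighborhood of $\A$ have the GUS-property.
\end{itemize}
The set of robust GUS tensors in $T_{m,n}$ is denoted by $G_{m,n}$.
\end{Definition}

In particular, $G_{2,n}$ is the set of all $P$-matrices. For a smooth map $F:C\to\R^n$, positively homogeneous of degree $d>0$, consider the conditions
\begin{itemize}
\item[{\bf G1}] $\det F'(x)_{JJ}>0$ whenever $x\in C$ and $\supp x\subseteq J\subseteq[n]$;
\item[{\bf G2}] for each $x\in C$ there is an $i$ with $x_i>0$ and $F_i(x)>0$.
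\end{itemize}
Let $g>0$ be smooth and homogeneous of degree $k>-d$. Euler's identity gives, for $\supp x\subseteq J$,
\begin{equation}\label{scale}
\det (gF)'(x)_{JJ}=g(x)^{|J|}(1+k/d)\det F'(x)_{JJ}.
\end{equation}
So neither condition changes when $F$ is multiplied by $g$.

From now on, ``homogeneous'' without a stated degree means positively homogeneous of degree one. Such a map is determined by its restriction to $\Delta$, and we use the topology of $C^\infty(\Delta,\R^n)$. Let $\G_n$ be the space of homogeneous maps satisfying {\bf G1} and {\bf G2}. To $\A\in T_{m,n}$ we attach the homogeneous map
$$
F_{\A}(x)=\sigma(x)^{2-m}\A x^{m-1}.
$$

\begin{Lemma}\label{clopen}
The set $\G_n$ is $C^1$-open. A path of maps satisfying {\bf G1} that meets $\G_n$ lies entirely in $\G_n$.
\end{Lemma}

{\bf Proof.} Openness follows from compactness of $\Delta$. Suppose that $F$ satisfies {\bf G1} and violates {\bf G2} at $x$. Then $F_J(x)\le0$ for $J=\supp x$. By the inverse function theorem, $F_J(\tilde x)<0$ at some $\tilde x$ with support $J$. Hence all maps near $F$ violate {\bf G2}, and $\G_n$ is also closed among the maps satisfying {\bf G1}. \ep

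The next proposition adapts classical arguments on normal maps and strong regularity \cite{mk,rob} to homogeneous maps.

\begin{Proposition}\label{interior}
We have $\A\in G_{m,n}$ if and only if $F_\A\in\G_n$. Every $F\in\G_n$ is a diffeomorphism of $C$ onto its image.
\end{Proposition}

{\bf Proof.} Put $F(0)=0$ and $R(z)=F(z^+)+z-z^+$. Solutions of the complementarity problem for $F+q$ correspond bijectively to solutions of $R(z)=-q$, through $x=z^+$. Outside $U$, the map $R$ is the identity.

Let $F$ have degree $d$ and satisfy {\bf G1} and {\bf G2}. By {\bf G2}, $|R(z)^+|$ lies between two positive multiples of $|z^+|^d$. Hence $R$ maps $U$ properly into $U$. The generalized Jacobian of $R$ at $z\in U$ consists of matrices $F'(z^+)D+I-D$, where $D$ is diagonal, $0\le D_{ii}\le1$, and $D_{ii}=1$ if $z_i>0$. Their determinants are convex combinations of the minors in {\bf G1}. By Clarke's inverse function theorem \cite{clarke}, $R$ is a local homeomorphism on $U$, and so it is bijective. Since $F=R$ on $C$, the second assertion follows. Taking $F=\A x^{m-1}$ and using openness gives the ``if'' part.

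Conversely, let $\A$ have the GUS-property and put $F=\A x^{m-1}$. If {\bf G2} failed at $x$, then both $0$ and $x$ would solve TCP$(q,\A)$ for $q=(-F(x))^+$. Moreover, $R$ is a homeomorphism by invariance of domain, and it preserves orientation because it is the identity on an open set. Computing $\det R'$ in each open orthant shows that the minors in {\bf G1} are nonnegative.

Suppose that one of them vanishes at $x\in\Delta$. The perturbation $y\mapsto\sigma(y)^{m-2}By$ has Jacobian $B(I+(m-2)x\one^T)$ at $x$, which can be any matrix. An arbitrarily small perturbation therefore makes this minor negative, and $\A\notin G_{m,n}$. \ep

We {\it raise the order} of $\A$ by adding a last index on which the entries do not depend. This multiplies $\A x^{m-1}$ by $\sigma(x)$ and leaves $F_\A$ unchanged. We obtain inclusions $G_{m,n}\subset G_{m+1,n}\subset\cdots$.

\begin{Definition}
A {\bf family} is a continuous map defined on a compact polyhedron. One family of robust GUS tensors can be {\bf deformed} to another if they are homotopic in $G_{m,n}$ for some sufficiently large $m$.
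\end{Definition}

Our question is the following.
\begin{itemize}
\item[{\bf Q}] {\it Can every robust GUS tensor be deformed to a strong $P$ tensor? Can this be done for every family}?
\end{itemize}

\section{The Homotopy Type of the Robust GUS Tensors}

We first observe that the segment to the identity tensor $\mathcal I$, which works for matrices, already fails in $T_{3,2}$.

\begin{Example}
Let $\A x^2=(x_1^2-x_1x_2-x_2^2,\ 2x_1x_2+x_2^2)^T$. The Jacobian determinant is $4x_1^2+4x_1x_2+2x_2^2$, and $a_{111}=a_{222}=1$, so {\bf G1} holds. Condition {\bf G2} holds with $i=2$ if $x_2>0$, and with $i=1$ otherwise. Thus $\A\in G_{3,2}$. For $q=(68,-272)^T$, however, both $(1,8)^T$ and $(0,\sqrt{68})^T$ solve TCP$(q,\A+3\mathcal I)$.
\end{Example}

Let $\D_n$ be the group of homogeneous diffeomorphisms $\phi$ of $C$ with $\supp\phi(x)=\supp x$ for all $x$. By Hadamard's lemma and nonsingularity of $\phi'$,
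\begin{equation}\label{gamma}
\phi_i(x)=x_i\gamma_i(x)\qquad\mbox{with $\gamma_i$ smooth and positive on $C$.}
\end{equation}
On the face $\{\supp x\subseteq J\}$, the minor $\det\phi'_{JJ}$ is nonzero. It is positive at a unit vector $e_j$, $j\in J$, by (\ref{gamma}). Hence $\D_n\subset\G_n$. The chain rule also gives $F\circ\phi\in\G_n$ for $F\in\G_n$.

Let $\Diff(\Delta)$ be the group of diffeomorphisms of $\Delta$ that map each face onto itself; see \cite{gl} for such groups. It is the subgroup of $\D_n$ defined by $\sigma\circ\phi=\sigma$. It is a deformation retract of $\D_n$, through $\phi\mapsto(\sigma/(\sigma\circ\phi))^s\phi$, $0\le s\le1$.

\begin{Theorem}\label{main}
The inclusion $\Diff(\Delta^{n-1})\subset\G_n$ is a weak homotopy equivalence.
\end{Theorem}

The idea is to push the $i$th facet of $F(C)$ far in the direction $-e_i$. The enlarged cone has defining functions whose relevant Jacobian blocks are nearly the identity, so it can be moved to a fixed cone by linear interpolation. What remains of $F$ is a parametrization of that fixed cone.

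\medskip
{\bf Proof.} Let $k\ge0$ and let $(F_p)_{p\in D^k}$ be a family in $\G_n$ with $F_p\in\D_n$ for $p\in\partial D^k$. It suffices to show that this map of pairs is homotopic to one with values in $\D_n$. We adjoin an isolated parameter $*$ with $F_*={\rm id}$, and call $p$ {\it special} if $p\in\partial D^k\cup\{*\}$.

Choose smooth homogeneous maps $a_p:C\to(0,\infty)^n$, continuous in $p$, such that the functions $\theta_{p,i}(x)=x_i/a_{p,i}(x)$ satisfy
\begin{equation}\label{special}
\theta_{p,i}=F_{p,i}/|F_p|\qquad\mbox{for special $p$.}
\end{equation}
By (\ref{gamma}) this defines $a_p$ for special $p$, and it extends over $D^k$ by convexity. We usually omit $p$, and we write $r=|F|$. Constants $c$ and $O$-terms are uniform in $p$, in $x$, and in the small numbers $\varepsilon$ and $\delta$ below. The proof has four parts.

{\bf Part 1. A barrier.} Put
$$
b(u)=\exp\Big(\frac{\varepsilon}{u}-\frac{\varepsilon}{\varepsilon-u}\Big)\quad(0<u<\varepsilon),\qquad b(u)=0\quad(u\ge\varepsilon).
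$$
This function is smooth, decreases strictly from $+\infty$ to $0$ on $(0,\varepsilon)$, and satisfies $b(u)\le u|b'(u)|$. For $x>0$ and $s\in[0,1]$, define
$$
E_s(x)_i=F_i(x)-s\,r(x)\,b(\theta_i(x)),\qquad S(x)=\{i:\theta_i(x)\ge\varepsilon\}.
$$
Since $\nabla\theta_i=(e_i-\theta_i\nabla a_i)/a_i$, the $i$th row of $E_s'(x)$ is
\begin{equation}\label{row}
\nabla F_i(x)+\lambda_i\big(e_i+O(\varepsilon)\big),\qquad \lambda_i=s\,r\,|b'(\theta_i)|/a_i\ge0,
\end{equation}
and $\lambda_i=0$ for $i\in S(x)$.

If $x\in\Delta$ and $K\supseteq S(x)$, then $x$ is within $O(\varepsilon)$ of the face indexed by $K$. By {\bf G1} and compactness, there is $\kappa>0$ such that $\det F'(x)_{KK}\ge2\kappa$ in this situation, for all small $\varepsilon$. Let $W$ be a matrix with $\|W-I\|\le\varepsilon$, and let $J\supseteq S(x)$. Multilinearity in the rows gives, for small $\varepsilon$,
\begin{align}
\det(E_s'(x)W)_{JJ}&=\sum_{L\subseteq J\setminus S(x)}\Big(\prod_{i\in L}\lambda_i\Big)\big(\det F'(x)_{J\setminus L,J\setminus L}+O(\varepsilon)\big)\nonumber\\
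&\ge\kappa\prod_{i\in J}(1+\lambda_i).\label{det}
\end{align}
By (\ref{row}), (\ref{det}) and Cramer's rule, for $s=1$,
\begin{equation}\label{cramer}
|E_1'(x)^{-1}e_j|\le c/(1+\lambda_j).
\end{equation}

By {\bf G2}, $\max_i\min\{x_i,F_i(x)\}$ has a positive lower bound on $\Delta$. For small $\varepsilon$, a maximizing index lies in $S(x)$. Since also $E_1\le F$, we get
\begin{equation}\label{size}
r(x)/c\le|E_1(x)^+|\le r(x).
\end{equation}
We now fix $\varepsilon$. If $y=E_1(x)$ ranges over a compact subset of $U$, then $|x|$ is bounded above and away from zero by (\ref{size}). Also $b(\theta_i(x))=(F_i(x)-y_i)/r(x)$ is bounded, so $x$ stays in a compact subset of $(0,\infty)^n$. Thus $E_1:(0,\infty)^n\to U$ is a proper local diffeomorphism. It has a smooth homogeneous inverse $X$.

{\bf Part 2. Enlarging the image.} Let $0<\delta<\varepsilon$ be small. With $a(0)=0$, the map $a$ is Lipschitz on $\R^n_+$. For $0\le\tau\le\delta$, the contraction principle gives a unique solution $v=\Phi_\tau(x)$ of
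$$
v=x+\tau a(v).
$$
The map $\Phi_\tau$ is a homogeneous diffeomorphism of $C$ onto $\{v\in C:\theta_i(v)\ge\tau\mbox{ for all }i\}$, and $\|\Phi_\tau'-I\|\le\varepsilon$. Moreover, $x_i=0$ if and only if $\theta_i(\Phi_\tau(x))=\tau$. In particular, $S(\Phi_\tau(x))\subseteq\supp x$.

The first two stages of our homotopy are
\begin{equation}\label{stages}
F\circ\Phi_\tau\quad(0\le\tau\le\delta),\qquad E_s\circ\Phi_\delta\quad(0\le s\le1).
\end{equation}
They satisfy {\bf G1} by (\ref{det}) with $W=\Phi_\tau'$, so they lie in $\G_n$ by Lemma \ref{clopen}.

{\bf Part 3. Moving the image to a fixed cone.} Put $t=b(\delta)$, which tends to infinity as $\delta\to0$. For $y\in U$ and $x=X(y)$, define $w_i(y)=t\,r(x)-F_i(x)$. Then
\begin{equation}\label{defining}
y_i+w_i(y)=r(x)\big(b(\delta)-b(\theta_i(x))\big),
\end{equation}
which has the sign of $\theta_i(x)-\delta$. For $t\ge2$, (\ref{size}) gives
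\begin{equation}\label{wsize}
t|y^+|/2\le w_i(y)\le c\,t|y^+|.
\end{equation}
We claim that, for small $\delta$,
\begin{equation}\label{flat}
y_j\le-t|y^+|/2\quad\Longrightarrow\quad|\partial_jw_i(y)|\le\frac1{2n}\ \mbox{ for all }i.
\end{equation}
Indeed, the hypothesis and (\ref{size}) give $b(\theta_j(x))=(F_j(x)-y_j)/r(x)\ge t/c$ for large $t$. So $\theta_j(x)\to0$ uniformly as $\delta\to0$. Since $b(u)\le u|b'(u)|$, we also have $\lambda_j\ge t/(c\,\theta_j(x))$. By (\ref{cramer}),
$$
|\partial_jw_i(y)|\le c\,t\,|\partial_jX(y)|\le c\,\theta_j(x),
$$
and the claim follows. We now fix $\delta$.

For $s\in[0,1]$, let
$$
h^s(y)=y+(1-s)w_p(y)+s\,w_*(y),\qquad \Omega_s=\{y\in U:h^s(y)\ge0\}.
$$
By (\ref{defining}), $E_1\circ\Phi_\delta$ maps $C$ onto $\Omega_0$, and $x_i=0$ corresponds to $h^0_i=0$. By (\ref{wsize}), the unit vectors of all the cones $\Omega_s$ lie in one compact subset of $U$. If $h^s_j(y)=0$, then (\ref{wsize}) shows that (\ref{flat}) applies to both $w_p$ and $w_*$. Write $H=(h^s)'(y)$. Diagonal dominance now gives
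\begin{equation}\label{active}
H_{ZZ}\mbox{ is nonsingular whenever }h^s_j(y)=0\mbox{ for all }j\in Z.
\end{equation}

Put $\Lambda=\diag(h^s_i(y)^2)/|y|^2$. By (\ref{active}), $HH^T+\Lambda$ is positive definite on $U$. Consider the equation
$$
\frac{dy}{ds}=-H^T(HH^T+\Lambda)^{-1}\partial_sh^s(y).
$$
Along a solution,
$$
\frac{d}{ds}h^s(y(s))=\Lambda(HH^T+\Lambda)^{-1}\partial_sh^s(y).
$$
The $i$th component of the right side is a multiple of $h^s_i$. Hence each $h^s_i(y(s))$ is always positive, always zero, or always negative. A solution meeting one cone $\Omega_s$ therefore stays in these cones. The vector field is homogeneous and the directions remain in a compact set, so such a solution exists on all of $[0,1]$. We obtain homogeneous diffeomorphisms $\Psi_s:\Omega_0\to\Omega_s$, continuous in $(p,s)$, which preserve the set of vanishing constraints.

The third stage is $\tilde F=\Psi_s\circ E_1\circ\Phi_\delta$, $0\le s\le 1$. To check {\bf G1}, let $J\supseteq\supp x$ and $Z=[n]\setminus J$. Suppose that $v$ is supported in $J$ and that $\xi=\tilde F'(x)v$ has $\xi_J=0$. Since $h^s_Z\circ\tilde F$ vanishes on the face indexed by $J$, we have $H_{ZZ}\xi_Z=0$. Thus $\xi=0$ by (\ref{active}), and so $v=0$. The minor $\det\tilde F'(x)_{JJ}$ never vanishes and is positive at $s=0$. By Lemma \ref{clopen}, this stage also lies in $\G_n$.

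{\bf Part 4. The special parameters.} Write $F_{p,s}$, $0\le s\le3$, for the concatenation of the three stages. If two members of $\G_n$ map each face of $C$ onto the same set, then by Proposition \ref{interior} they differ by right composition with an element of $\D_n$. We use this to write
\begin{equation}\label{factor}
F_{p,s}=F_{*,s}\circ\phi_{p,s},\qquad\phi_{p,s}\in\D_n,
\end{equation}
continuously in $(p,s)$, whenever $s=3$ or $p$ is special.

For $s=3$, this holds because $h^1$ does not depend on $p$. Let $p$ be special. By (\ref{special}), the first stage maps $C$ onto $\{y\in C:y_i\ge\tau|y|\mbox{ for all }i\}$, with equality exactly where $x_i=0$. In the second stage, $E_{p,s}=E_{*,s}\circ F_p$. It follows that $w_p=w_*$, so the third stage is constant. This proves (\ref{factor}).

Now follow $F_{p,s}$ by $F_{*,3-s}\circ\phi_{p,3}$. The resulting homotopy ends at $\phi_{p,3}\in\D_n$. Over $\partial D^k$, it runs along two sides of the triangle
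$$
F_{*,s'}\circ\phi_{p,s}\in\G_n,\qquad 0\le s'\le s\le3,
$$
whose third side, $s'=0$, lies in $\D_n$. By the homotopy extension property, we can replace it by a homotopy with the same ends that keeps $\partial D^k$ in $\D_n$. \ep

\begin{Corollary}\label{limit}
Every family in $\G_n$ is homotopic to one of the form $(F_{\A_p})$. Two families of robust GUS tensors can be deformed to each other if and only if their maps are homotopic in $\G_n$. For all $k\ge0$,
$$
\varinjlim_m\pi_k(G_{m,n})\cong\pi_k\big(\Diff(\Delta^{n-1})\big).
$$
\end{Corollary}

{\bf Proof.} For a family $(F_p)$ in $\G_n$, there is $\eta>0$ such that $\G_n$ contains the $C^1$-ball of radius $\eta$ about each $F_p$. Every polynomial map on $\Delta$ equals some $F_\A$. By Weierstrass approximation in $C^1$ and a partition of unity in $p$, there is a family of tensors of one order with $F_{\A_p}$ in that ball. If $F_p$ already comes from tensors on a subpolyhedron, the segments from these tensors to $\A_p$ lie in $G_{m,n}$, for a common order $m$. Apply this to families and to homotopies, and use Theorem \ref{main}. \ep

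\section{Answer to {\bf Q}}

We first show that the strong $P$ tensors carry none of this topology. The segment to $\mathcal I$ is not enough for this, because $\mathcal I\notin G_{m,n}$ when $m\ge3$ and $n\ge2$.

\begin{Proposition}\label{strongP}
Let a family in $G_{m,n}$ consist of strong $P$ tensors or, more generally, of tensors giving $P$-functions on $\R^n_+$. Then it is homotopic in $G_{m,n}$, with the same $m$, to a constant family with $F_\A={\rm id}$.
\end{Proposition}

{\bf Proof.} Put $d=m-1$ and $F^0=\A x^{d}$. The Jacobian of a $P$-function has nonnegative principal minors, that is, it is a $P_0$-matrix \cite{mr}. Adding a positive multiple of $I$ to a $P_0$-matrix gives a $P$-matrix. By Lemma \ref{clopen}, we only need to maintain {\bf G1}. All choices below are uniform over the family.

For $k=1,\dots,n$, put
$$
F^k(x)=F^{k-1}(x)+\tau_kx_k^{d-1}(0,\dots,0,x_{k+1},\dots,x_n)^T.
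$$
We choose $\tau_k>0$ successively so that, on $\Delta$,
\begin{equation}\label{flag}
\det(F^k)'(x)_{J\setminus[l],J\setminus[l]}>0\qquad(0\le l\le k,\ \supp x\subseteq J),
\end{equation}
where an empty determinant is $1$. For $k=0$ this is {\bf G1}. At step $k$, the inequalities with $l<k$ persist along the segment from $F^{k-1}$ to $F^k$ if $\tau_k$ is small.

Consider $l=k$. If $x_k=0$, the inequality is the one for $l=k-1$ and the set $J\setminus\{k\}$. If $x_k>0$, the block of $(F^k)'$ on $\{k+1,\dots,n\}$ is the same block of $(F^0)'$ plus $\sum_{j\le k}\tau_jx_j^{d-1}I$. It is therefore a $P$-matrix. This proves (\ref{flag}).

Next let $g_i(x)=x_i^d+\eta x_i\sigma(x)^{d-1}$, with $\eta>0$. On $\Delta$,
$$
\nabla g_i=(dx_i^{d-1}+\eta)(e_i+\beta_i\one),\qquad \beta_i=\frac{(d-1)\eta x_i}{dx_i^{d-1}+\eta},
$$
and $\beta_i\to0$ uniformly as $\eta\to0$. By (\ref{flag}), for small $\eta$ each of the maps
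$$
(g_1,\dots,g_l,F^n_{l+1},\dots,F^n_n),\qquad0\le l\le n,
$$
satisfies {\bf G1}. Consecutive maps differ in one component, and determinants are linear in each row. So the segments between them satisfy {\bf G1} as well.

Finally, join $g$ to $\sigma(x)^{d-1}x$ by a segment. Along it, the Jacobian is a positive diagonal matrix plus a nonnegative multiple of $x\one^T$, hence a $P$-matrix. The tensors defining the final map form an affine space, so the family can be made constant. \ep

For even $m$, the tensor with $\A x^{m-1}=|x|^{m-2}x$ has a positive definite Jacobian off the origin. It is thus a strong $P$ tensor in $G_{m,n}$.

We now state the results needed from differential topology. Let $B_k$ be the group of diffeomorphisms of the disc $D^k$ that are the identity near the boundary. Let $\mathcal P_k$ be the pseudo-isotopy group: the diffeomorphisms of $D^k\times[0,1]$ that are the identity near $D^k\times\{0\}\cup\partial D^k\times[0,1]$. Restriction to the top gives a fibre sequence
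\begin{equation}\label{fib}
B_{k+1}\to\mathcal P_k\to B_k.
\end{equation}
Put $M=\pi_0(B_4)$.
\begin{itemize}
\item[{\bf T1}] $B_k$ is weakly contractible for $k\le3$ \cite{smale,hatcher}.
\item[{\bf T2}] $\mathcal P_k$ is connected for $k\ge5$ \cite{cerf}.
\item[{\bf T3}] The map $\pi_0(\mathcal P_4)\to M$ is bijective. Indeed, $\pi_0(B_5)$ and the cokernel are the groups of homotopy spheres of dimensions $6$ and $5$, and both vanish \cite{cerf,km,smale2}.
\item[{\bf T4}] $M$ is nontrivial \cite[Theorem 1.1 and its consequence for $D^4$]{kpt}.
\item[{\bf T5}] $\pi_1(B_4)\otimes\mathbb Q\ne0$ \cite[Theorem 1.1 and Remark 1.2]{wat}; see also \cite{bw}.
\end{itemize}
The papers \cite{kpt,wat} are cited as preprints. They enter our proofs only in Corollary \ref{answer}. The next lemma transfers {\bf T1}--{\bf T3} to the simplex by standard devices, including the usual splitting of a simplicial group \cite{may}.

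\begin{Lemma}\label{simplex}
\begin{itemize}
\item[(i)] $\Diff(\Delta^k)$ is weakly contractible for $k\le3$.
\item[(ii)] The inclusion of a disc in the interior gives a weak equivalence $B_4\to\Diff(\Delta^4)$.
\item[(iii)] $\Diff(\Delta^k)$ is a retract of $\Diff(\Delta^{k+1})$.
\item[(iv)] For $n\ge5$, restriction to the $4$-dimensional faces gives a bijection $\pi_0\Diff(\Delta^{n-1})\to M^{\binom n5}$.
\end{itemize}
\end{Lemma}

{\bf Proof.} Let $Z_k$ consist of the elements of $\Diff(\Delta^k)$ that fix all facets pointwise. Let $N_k$ consist of those that fix pointwise all facets except possibly $\{x_{k+1}=0\}$.

{\bf Part 1}. We identify these groups. Let $\rho$ be the product of the coordinates that define the fixed facets. For a family $\phi$ in either group, $|\phi-{\rm id}|\le c\rho$. Given $\eta>0$, choose a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ near $0$, vanishes on $[\eta,1]$, and satisfies $|u\chi'(u)|\le\eta$. The maps
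$$
\phi_s={\rm id}+(1-s\chi(\rho))(\phi-{\rm id}),\qquad0\le s\le1,
$$
preserve supports, and $\phi_s'=I+(1-s\chi(\rho))(\phi'-I)+O(\eta)$.

On a fixed facet, $\phi'-I$ has rank at most one. There $\det(I+\tau(\phi'-I))$ is affine in $\tau$, hence positive for $\tau\in[0,1]$. For small $\eta$, each $\phi_s$ is therefore a local diffeomorphism. It is proper on each open face, so it is a diffeomorphism. The family $\phi_1$ is the identity near the fixed facets, and points fixed by $\phi$ remain fixed throughout.

Removing the fixed facets from $\Delta^k$ leaves a copy of $\R^k$ or of a closed half-space. We obtain weak equivalences $Z_k\simeq B_k$ and $N_k\simeq\mathcal P_{k-1}$, under which $Z_k\to N_k\to Z_{k-1}$ corresponds to (\ref{fib}). By {\bf T1}, $N_k$ is weakly contractible for $k\le3$, and $Z_4\to N_4$ is a weak equivalence.

{\bf Part 2}. For any map $f:[n]\to[l]$, put $(f_*x)_j=\sum_{f(i)=j}x_i$. For $\phi\in\Diff(\Delta^{l-1})$, written as in (\ref{gamma}), define
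$$
(f^*\phi)_i(x)=x_i\,\gamma_{f(i)}(f_*x).
$$
Then $f_*\circ f^*\phi=\phi\circ f_*$. It follows that $f^*$ is a continuous homomorphism into $\Diff(\Delta^{n-1})$, and $(g\circ f)^*=f^*g^*$. For injective $f$, it is restriction to a face. So the groups $\Diff(\Delta^k)$ form a simplicial group, with face maps $d_j$ and degeneracies $s_j$. This gives (iii).

Let $L_k^j=\bigcap_{0\le i<j}\ker d_i$, so that $L_k^0=\Diff(\Delta^k)$ and $L_k^k=N_k$. For $j<k$, the map $d_j:L_k^j\to L_{k-1}^j$ has section $s_j$ and kernel $L_k^{j+1}$. Hence $L_k^j\cong L_k^{j+1}\times L_{k-1}^j$ as spaces, and
\begin{equation}\label{product}
\Diff(\Delta^k)\cong\prod_{l=0}^kN_l^{\binom kl}.
\end{equation}
With Part 1, this proves (i) and (ii). The same splittings show that an isotopy class whose restrictions to all facets are trivial comes from $\pi_0(N_k)$.

{\bf Part 3}. We prove (iv), which is clear for $n=5$. Let $n\ge6$, and take a class that is trivial on all $4$-faces. By induction it is trivial on all facets, so it comes from $\pi_0(N_{n-1})$. It is then trivial, by {\bf T3} if $n=6$ and by {\bf T2} if $n\ge7$.

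For surjectivity, fix $J\subset[n]$ with $|J|=5$ and $\mu\in M$. By {\bf T3}, some $\psi\in N_5$ has class $\mu$ on its last facet. Let $f:[n]\to[6]$ map $J$ increasingly onto $[5]$ and all other indices to $6$. Then $f^*\psi$ has class $\mu$ on the face $J$. For any other five-element set $J'$, the image $f(J')$ omits an element of $[5]$, so $f^*\psi$ is the identity on the face $J'$. Products of these elements give every tuple. \ep

For $\A\in G_{m,n}$ and $|J|=5$, the principal sub-tensor $\A_J$ lies in $G_{m,5}$ by Proposition \ref{interior}. By Theorem \ref{main} and Lemma \ref{simplex}(ii), it determines an element
$$
\mu_J(\A)\in\pi_0(\G_5)\cong M.
$$

\begin{Theorem}\label{classes}
\begin{itemize}
\item[(i)] If $n\le4$, every family of robust GUS tensors can be deformed to a single strong $P$ tensor.
\item[(ii)] If $n\ge5$, two robust GUS tensors can be deformed to each other if and only if all their invariants $\mu_J$ agree.
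\item[(iii)] If $n\ge5$, every tuple in $M^{\binom n5}$ is the tuple of invariants of a $P$ tensor in $G_{m,n}$, for each sufficiently large even $m$.
\item[(iv)] If $n\ge5$, a robust GUS tensor can be deformed to a strong $P$ tensor if and only if all its invariants are trivial. Equivalently, each of its five-dimensional principal sub-tensors can be so deformed.
\end{itemize}
\end{Theorem}

{\bf Proof.} Parts (i) and (ii) follow from Theorem \ref{main}, Corollary \ref{limit} and Lemma \ref{simplex}, since the inclusion $\Diff(\Delta)\subset\G_n$ commutes with restriction to faces. Part (iv) follows from (ii) and Proposition \ref{strongP}.

For (iii), represent the tuple by $\phi\in\Diff(\Delta)$, written as in (\ref{gamma}). For each large $k$, choose forms $p_i$ of degree $k$ that are $C^1$-close to $\sqrt{\gamma_i}$ on $\Delta$. Put $m=2k+2$ and
$$
(\A x^{m-1})_i=x_i\big(p_i(x)^2+\eta|x|^{2k}\big),
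$$
with $\eta>0$ small. Then $F_\A$ lies in the component of $\phi$ in $\G_n$. Also $x_i(\A x^{m-1})_i>0$ whenever $x_i\neq0$, so $\A$ is a $P$ tensor. \ep

\begin{Corollary}\label{answer}
Each part of {\bf Q} has a positive answer if and only if $n\le4$. For $n\ge5$ and all sufficiently large $m$:
\begin{itemize}
\item[(i)] $G_{m,n}$ has at least $2^{\binom n5}-1$ components whose members cannot be deformed to a strong $P$ tensor, and for even $m$ these can be chosen to contain $P$ tensors;
\item[(ii)] the component containing the tensors with $F_\A={\rm id}$ has a loop of infinite order that cannot be deformed to a loop of strong $P$ tensors.
\end{itemize}
\end{Corollary}

{\bf Proof.} The case $n\le4$ is Theorem \ref{classes}(i). Statement (i) follows from {\bf T4} and Theorem \ref{classes}, raising the order once for odd $m$. By {\bf T5}, Lemma \ref{simplex}(ii),(iii) and Corollary \ref{limit}, there is a loop that has infinite order in $\pi_1(G_{m,n})$ for all large $m$. Loops of strong $P$ tensors are null-homotopic by Proposition \ref{strongP}. This gives (ii). \ep

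For $n\ge6$, the negative answer for families also follows from classical results alone. The group $\pi_0(B_6)$ has order $28$ \cite{cerf,km}, so $\pi_1(B_5)\ne0$ by (\ref{fib}) and {\bf T2}. Hence $N_4\simeq B_4$ and $N_5\simeq\mathcal P_4$ cannot both be weakly contractible. By (\ref{product}), neither is $\Diff(\Delta^{n-1})$, and Corollary \ref{limit} and Proposition \ref{strongP} apply as before.

Our last result shows that robustness is essential in Theorem \ref{classes}(ii). In dimension five, every class accumulates at a strong $P$ tensor. The proof is a polynomial version of Alexander's trick.

\begin{Proposition}\label{boundary}
Let $n=5$, $\bar e=\one/5$ and $u=x-\sigma(x)\bar e$. For each $\mu\in M$ and each sufficiently large even $m$, there is a path $\A_t\in T_{m,5}$, $0\le t\le t_0$, with the following properties. For $t>0$, $\A_t$ is a robust GUS tensor with invariant $\mu$. The tensor $\A_0$ is the strong $P$ tensor given by
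$$
\A_0x^{m-1}=\sigma(x)^{m-1}\bar e+|u|^{m-2}u.
$$
\end{Proposition}

{\bf Proof.} The displayed map is the gradient of a strictly convex function, so it is a $P$-function.

Represent $\mu$ by a diffeomorphism $\psi$ of $V=\one^\perp$ supported in $\{|u|\le1/2\}$. Let $Q_0:V\to V$ be a polynomial map that is $C^1$-close to $\psi$ on $\{|u|\le2\}$. For a large odd $d=m-1>\deg Q_0$, put $Q(u)=Q_0(u)+|u|^{d-1}u$. For $|u|\le1/2$, $Q'$ is close to $\psi'$. For $|u|\ge1/2$, we have $\psi'=I$, and $Q'$ has a positive definite symmetric part. Indeed, $Q_0'$ is close to $I$ for $1/2\le|u|\le2$, while the added term contributes at least $|u|^{d-1}I$, which dominates $Q_0'$ for $|u|\ge2$. So all convex combinations of $Q'(u)$ and $\psi'(u)$ have positive determinant.

For $s\in[0,1]$ and $t>0$, define a homogeneous map by its values on $\Delta$:
$$
F_{s,t}(x)=\bar e+(1-s)\,t^dQ(u/t)+s\,t\,\psi(u/t).
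$$
It preserves $\sigma$, so its full Jacobian determinant is positive by the preceding paragraph. Near $\partial\Delta$, it converges in $C^1$ as $t\to0$, uniformly in $s$, to $\bar e+fu$, where $f=s+(1-s)|u|^{d-1}>0$.

We check the other minors for this limit. On a proper face $J$, write $x_J=\one_J/|J|+v$. The $J$-components of the limit are $\alpha\one_J+fv$, where $\alpha=\frac15+f(\frac1{|J|}-\frac15)>0$. After division by their sum, the map becomes $v\mapsto fv/(|J|\alpha)$. This is a radial map whose factor is positive and nondecreasing in $|v|$, so its Jacobian determinant is positive. By (\ref{scale}), the minor for $J$ is positive.

Thus, for small $t$, all the maps $F_{s,t}$ satisfy {\bf G1}. Since $F_{1,t}\in\Diff(\Delta)$ represents $\mu$, Lemma \ref{clopen} shows that $F_{0,t}$ lies in $\G_5$ and has class $\mu$. On $\Delta$, $F_{0,t}$ is a polynomial of degree $d$ whose coefficients are polynomials in $t$. At $t=0$ it equals $\bar e+|u|^{d-1}u$. Homogenizing gives $\A_t$. \ep

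\section{Conclusions}

In the limit of large order, the robust GUS tensors of dimension $n$ have the weak homotopy type of $\Diff(\Delta^{n-1})$, while every family of strong $P$ tensors among them is null-homotopic. So strong $P$ tensors characterize the robust GUS-property up to deformation exactly for $n\le4$. For a single tensor in higher dimension, the whole obstruction lies in its five-dimensional principal sub-tensors, and it already occurs among $P$ tensors.

Because we use polynomial approximation, we obtain no bound on the order. It remains open how small the order of a tensor with a nontrivial invariant can be, and whether $G_{m,n}$ is connected for every fixed $m$ when $n\le4$. Apart from Proposition \ref{boundary}, we have also not determined the topology of the full set of tensors with the GUS-property.

\end{document}
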